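# A Sharp Determinant Condition for Enforcing STL Tracking Tasks through k-hop Prescribed Performance Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the limits of a recent approach to multi-agent control under Signal Temporal Logic (STL) specifications. In that approach, a $k$-hop Prescribed Performance State Observer ($k$-hop PPSO) estimates non-neighboring states, and the robustness evaluated at the estimates is kept in a funnel. We consider fully actuated agents on a finite horizon, with concave tasks in which each agent tracks a linear combination of other states and the joint feasible set is bounded. The task graph is arbitrary. We define finitely many determinants by weighting the task coefficients with hitting probabilities of a random walk on the communication graph. If they all have the same strict sign, a controller using $1$-hop communication maintains the funnels from every admissible initial state, under unknown drift and bounded disturbances. If two have opposite signs, there is an open set of admissible initial states from which no input maintains them, however accurate the observer is. Only a null set of coefficients is left undecided. Consequently, the funnels can be maintained for all such tasks on a given pair of graphs exactly when no estimated task edge lies on a directed cycle. An acyclic example shows that the observer can also raise the worst-case input bound from a constant to an exponential in the number of agents.

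**Index Terms:** Multi-agent systems, Signal Temporal Logic, Observer-based control, Fundamental limitations, P-matrices.

## I. Introduction

Teams of robots are often given tasks that couple agents which cannot communicate directly. Signal Temporal Logic [4] expresses such tasks together with their deadlines. Prescribed Performance Control (PPC) [5] converts a fragment of this logic into funnel constraints on the spatial robustness, which closed-form feedback can enforce [6].

For collaborative tasks, Liu, Saoud and Dimarogonas [7] require an acyclic task graph whose edges are all communication links. Zaccherini, Liu and Dimarogonas [1], [2] remove the second requirement by imposing the funnels on estimates supplied by a $k$-hop PPSO. Their observer needs bounded inputs, and their inputs are bounded only if the observer works. To break this circle, they assume that the task graph is acyclic [1, Assumption 4] and that no task uses an estimate from its own cluster [1, Assumption 6]. They leave the relaxation of the latter assumption to future work. The subsequent paper [3] treats switching networks, assuming bounded inputs and a set-ISS property. Barrier functions built from distributed estimates are studied in [8].

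These works give sufficient conditions for particular controllers. It is natural to hope that a better controller, or a more accurate observer, would remove the graph assumptions altogether. We show that this is false and locate the boundary. The reason is that an estimate moves only toward the values it is compared with. Around a cycle of tasks, the funnels can pin those values on the wrong side of the estimate.

Our results concern the tracking tasks of Assumption 2. Proposition 1 shows that the gradient hypothesis of [1] forces this form whenever a task confines its owner's state. The contributions are the following.

- In contrast to the sufficient conditions of [1], [2], [7], we give an obstruction that holds for every input and every choice of funnels (Theorem 1). On a cyclic example we also show that all continuous feedback laws defined on the whole funnel can fail from one fixed initial state with exact estimates (Theorem 2).
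- We add one local filter to the controller of [1] and keep its observer unchanged. Outside a null set of coefficients, this controller succeeds whenever the obstruction is absent (Theorem 3). For tracking tasks, this removes Assumption 6 of [1] and replaces acyclicity by the weakest possible graph condition (Corollary 2).
- We show that, without Assumption 6 of [1], every controller may need exponentially large inputs (Proposition 2).

Principal-minor conditions of this kind are classical in decentralized integral control [9] and in the theory of oblique reflection [10]. Lemma 2 is a funnel counterpart of the solvability condition in [10], and Theorem 1 uses the sign-reversal idea of Gale and Nikaido [11].

## II. Preliminaries and Problem Setting

**Notation:** Vector inequalities are entrywise, and $\mathbf 1$ is the vector of ones. $R_{JJ}$ is a principal submatrix of $R$, and the empty determinant is $1$. A *P-matrix* is a square matrix whose principal minors are all positive. This class contains the symmetric positive definite matrices. It is closed under transposition, inversion, passage to principal submatrices and conjugation by diagonal $\pm1$ matrices. For every P-matrix $R$ there is $\omega>0$ with $R\omega>0$ [12, Ch. 3]. The letters $c$ and $C$ denote positive constants that may change between occurrences.

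### A. Multi-agent systems

Agents $i=1,\dots,N$ evolve on $[0,T]$ according to
$$\dot x_i=f_i(x_i)+g_i(x_i)u_i+w_i(x,t),\qquad x_i\in\mathbb R^{n_i}.\tag{1}$$

**Assumption 1.** The maps $f_i$ and $g_i$ are locally Lipschitz, $g_ig_i^\top$ is positive definite, and $w_i$ is continuous and bounded. The communication graph $\mathcal G_C$ is undirected and connected. As in [1], agents can pass their neighbors' states to their other neighbors.

The task graph $\mathcal G_T$ has an edge $(i,j)$, $j\ne i$, when the task of agent $i$ may involve $x_j$. This edge is **measured** if $i$ and $j$ are adjacent in $\mathcal G_C$, and **estimated** otherwise.

### B. STL tasks

The specification is $\phi=\wedge_i\phi_i$. Each $\phi_i$ applies an always, eventually or eventually-always operator to a non-temporal formula with robustness $\rho_i(x)$. As in [1], [6], we fix a window in $[0,T]$ such that $\phi_i$ holds if $\rho_i>0$ throughout that window.

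**Assumption 2.** For every $i$,
$$\rho_i(x)=h_i\Big(x_i-\sum_{j:(i,j)\in\mathcal G_T}A_{ij}x_j\Big),\tag{2}$$
where $h_i$ is concave and $\mathcal C^1$, has bounded superlevel sets, and satisfies $\max h_i>0$. The block matrix $A=(A_{ij})$, with zero blocks off the task edges, satisfies $\det(I-A)\neq0$.

The determinant condition makes the joint feasible set nonempty and bounded, and it is necessary for this. As for the form (2), Assumption 9(i) of [1] asks that $\rho_i$ be concave and that $\partial\rho_i/\partial x_i$ vanish only at global maximizers. This has the following consequence.

**Proposition 1.** *Let $\rho:\mathbb R^n\times\mathbb R^m\to\mathbb R$ be concave. Suppose that, for every $s$, the function $\rho(\cdot,s)$ has bounded superlevel sets and each of its maximizers gives a global maximizer of $\rho$. Then $\rho(x,s)=\rho(x-As,0)$ for some matrix $A$.*

*Proof:* The set $S$ of global maximizers is closed and convex, with a nonempty bounded fiber over every $s$. Fix a unit vector $e$ and take points $(x_q,qe)\in S$ with $q\to\infty$. After normalization, a subsequence converges to a nonzero recession direction of $S$ [13, Sec. 8]. Its second component is nonzero, because the fibers are bounded. Hence $S$ has a recession direction $(a(e),e)$.

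The sum $(a(e)+a(-e),0)$ is also a recession direction, so $a(-e)=-a(e)$. Thus $\rho$ is constant on a line with direction $(a(e),e)$. A finite concave function that is constant on one line is constant on each parallel line [13, Sec. 8]. Take as columns of $A$ the vectors $a(e)$ for the standard basis vectors $e$. ∎

**Remark 1.** Proposition 1 also shows that the boundedness in Assumption 9(iii) of [1] cannot hold jointly in all arguments of a collaborative task satisfying 9(i). We therefore impose it on the owner's state. Conjunctions of distance constraints to several agents, such as those simulated in [1], are generally not of the form (2) and are not treated here.

### C. State estimates

Let $k$ be at least the distance in $\mathcal G_C$ between the ends of every estimated edge. Each agent at distance $2,\dots,k$ from $j$ estimates every coordinate of $x_j$. Put $M_j=L_j+H_j$, where $L_j$ is the Laplacian of the subgraph induced by these agents and the diagonal matrix $H_j$ counts their common neighbors with $j$. The matrix $M_j$ is positive definite [1, Lemma 5].

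Stack all scalar estimates in $y\in\mathbb R^{\mathcal I}$. Let $E$ be the $0$–$1$ matrix for which $(Ex)_a$ is the coordinate estimated by $y_a$. Let $M$ be block diagonal, with one copy of $M_j$ for each coordinate of each $x_j$. The $k$-hop PPSO of [1] is
$$\dot y=-\kappa(t,\xi),\quad \xi=M(y-Ex),\quad \kappa_a=\frac{2\varrho_a}{\varrho_a^2-\xi_a^2}\ln\frac{\varrho_a+\xi_a}{\varrho_a-\xi_a},\tag{3}$$
where the $\varrho_a(t)$ are positive $\mathcal C^1$ functions. The function $\kappa_a$ has the sign of $\xi_a$. Uniformly on $[0,T]$, it also satisfies:

- **(K1)** For $\sigma=\pm1$, we have $\sigma\kappa_a\to+\infty$ as $\varrho_a-\sigma\xi_a\downarrow0$.
- **(K2)** For each $\eta>0$, $\kappa_a$ and its first derivatives are bounded where $\varrho_a-|\xi_a|\ge\eta$.

### D. Funnel conditions

Agent $i$ evaluates the argument of $h_i$ using its own estimates on estimated edges. Call the result $z_i$. Then
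$$z=\Lambda x-By,\qquad \Lambda-BE=I-A,\tag{4}$$
where $I-\Lambda$ contains the measured coefficients and $B$ the estimated ones. Choose $0<\rho_i^{\max}<\max h_i$ and positive $\mathcal C^1$ functions $\Gamma_i$, and set $\ell_i=\rho_i^{\max}-\Gamma_i$. The method of [1] consists of maintaining
$$\ell_i(t)<h_i(z_i)<\rho_i^{\max}\quad\text{for all } i,\tag{5a}$$
$$|\xi_a|<\varrho_a(t)\quad\text{for all } a.\tag{5b}$$

The true arguments of the $h_i$ are $(I-A)x=z+BM^{-1}\xi$. Hence (5) implies $\phi$ when each $\ell_i$ is positive on its window and the $\varrho_a$ are small enough there.

An initial state $(x(0),y(0))$ is **admissible** if it satisfies (5) at $t=0$. This is Assumption 10 of [1].

### E. Problem statement

**Definition 1.** The funnels are *viable* if, from every admissible initial state, some continuous curve $x(\cdot)$ and the corresponding solution of (3) satisfy (5) on $[0,T]$.

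Viability places no restriction on information, causality or input size. It is therefore necessary for any controller to maintain (5) from all admissible initial states.

**Problem 1.** Under Assumptions 1 and 2, determine when the funnels are viable. In that case, maintain them using $1$-hop communication and no knowledge of $f_i$ or $w_i$.

Section III introduces the determinant condition. Section IV proves the impossibility results, and Section V constructs the controller. Section VI examines two examples, and Section VII concludes.

## III. The State Observer inside a Task Loop

### A. Loop determinants

For $J\subseteq\mathcal I$, define $\theta(J)\in\mathbb R^{\mathcal I}$ by
$$\theta_J=M_{JJ}^{-1}(M\mathbf 1)_J,\qquad \theta_a=0\quad(a\notin J).$$
The matrix $M_{JJ}$ is positive definite with nonpositive off-diagonal entries, so its inverse is nonnegative. Since $0\le(M\mathbf 1)_J\le M_{JJ}\mathbf 1$, we have $0\le\theta\le\mathbf 1$.

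These numbers are hitting probabilities. If $y_a$ estimates a coordinate of $x_j$, start a simple random walk at the agent holding $y_a$, within the ball of radius $k$ around $j$. Then $\theta_a$ is the probability of reaching a neighbor of $j$ before any agent whose estimate of that coordinate is outside $J$.

**Definition 2.** The *loop determinants* are
$$D(J)=\det\big(\Lambda-B\,\mathrm{diag}(\theta(J))\,E\big),\qquad J\subseteq\mathcal I.$$

Thus $D(J)$ is obtained from $\det(I-A)$ by multiplying each estimated coefficient by the corresponding probability. In particular, $D(\mathcal I)=\det(I-A)$ and $D(\emptyset)=\det\Lambda$. The central condition is
$$D(J)\,D(\mathcal I)>0\qquad\text{for all }J\subseteq\mathcal I.\tag{D}$$
It depends only on $A$, $\mathcal G_C$ and $k$.

**Example 1.** Take three scalar agents on the path $1-3-2$, and give agent 3 an individual task. Consider the predicates $|2x_1-x_2|\le1$ and $|2x_2-x_1|\le1$. If agent 1 owns the first and agent 2 the second, then $A_{12}=A_{21}=1/2$ and the determinants are $1$ and $3/4$. If the owners are exchanged, then $A_{12}=A_{21}=2$ and the determinants are $1$ and $-3$. The global specification is the same, but (D) holds only for the first assignment. △

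**Lemma 1.** *Under Assumptions 1 and 2, the linear map $(x,y)\mapsto(z,\xi)$ is invertible. Write the $y$-component of its inverse as*
$$y=W\xi+Zz.\tag{6}$$
*Then, for $J\subseteq\mathcal I$ and $K=\mathcal I\setminus J$,*
$$\det W_{KK}=\frac{\det M_{JJ}}{\det M}\,\frac{D(J)}{D(\mathcal I)}.\tag{7}$$
*In particular, (D) holds if and only if $W$ is a P-matrix.*

*Proof:* Let $\Pi$ be the diagonal projection onto $J$, and put $Q=\Pi M+I-\Pi$. The map $(x,y)\mapsto(z,\Pi\xi+(I-\Pi)y)$ has matrix
$$N_J=\begin{bmatrix}\Lambda&-B\\-\Pi ME&Q\end{bmatrix}.$$
We have $\det Q=\det M_{JJ}$. The rows of $E$ agree within each block of $M$, so $Q^{-1}\Pi ME=\mathrm{diag}(\theta(J))E$. The Schur complement formula gives $\det N_J=D(J)\det M_{JJ}$.

Taking $J=\mathcal I$ proves invertibility. The map $N_JN_{\mathcal I}^{-1}$ keeps $z$ and $\xi_J$ and replaces $\xi_K$ by $y_K$. Its determinant is therefore $\det W_{KK}$, which proves (7). ∎

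### B. Funnel invariance

When the agents move in response to the estimates, the disagreement dynamics will be governed by $W^{-1}$ in place of $M$. This matrix need not be positive definite, so the Lyapunov argument of [1, Theorem 1] does not apply. We use a family of weighted distances to the funnel walls instead.

**Lemma 2.** *Let $R\in\mathbb R^{d\times d}$ be a P-matrix and let $0<\tau\le T$. Suppose that $\xi:[0,\tau)\to\mathbb R^d$ is $\mathcal C^1$ and satisfies (5b), and that $\dot\xi+R\kappa(t,\xi)$ is bounded. Then $\inf_{t,a}(\varrho_a(t)-|\xi_a(t)|)>0$.*

*Proof:* For nonempty $J\subseteq\{1,\dots,d\}$ and $\sigma\in\{\pm1\}^J$, the matrix $R^\sigma=\mathrm{diag}(\sigma)R_{JJ}\,\mathrm{diag}(\sigma)$ is a P-matrix. Choose $\omega=\omega^{J,\sigma}\ge\mathbf 1$ with $(R^\sigma)^\top\omega\ge\mathbf 1$. Let $\Omega$ bound the entries of all these vectors, and define
$$S_{J,\sigma}(t)=\sum_{a\in J}\omega_a\big(\varrho_a(t)-\sigma_a\xi_a(t)\big).$$

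We choose positive thresholds $\eta_d,\dots,\eta_1$ in this order. Each is smaller than all the values $S_{J,\sigma}(0)$, and $\eta_q\le\eta_{q+1}/(2\Omega)$ for $q<d$. One further smallness requirement appears below.

Suppose there is a first time at which some $S_{J,\sigma}$ equals $\eta_q$, where $q=|J|$. At that time, $\sum_{a\in J}(\varrho_a-\sigma_a\xi_a)\le\eta_q$. For $b\notin J$, the sums indexed by $J\cup\{b\}$ are still at least $\eta_{q+1}$, for both signs of $\sigma_b$. Hence
$$\eta_{q+1}\le\Omega\big(\eta_q+\varrho_b-|\xi_b|\big),\qquad\text{so}\qquad \varrho_b-|\xi_b|\ge\frac{\eta_{q+1}}{2\Omega}.$$
By (K2), the terms $\kappa_b$ with $b\notin J$ are bounded independently of $\eta_q$. There are no such terms if $q=d$. Consequently,
$$\dot S_{J,\sigma}\ge\sum_{a\in J}\big((R^\sigma)^\top\omega\big)_a\,\sigma_a\kappa_a-C,$$
where $C$ does not depend on $\eta_1,\dots,\eta_q$. By (K1), we can choose $\eta_q$ so small that the right side is positive for all $J$ of size $q$ and all $\sigma$. A function cannot have a positive derivative when it first reaches a value from above. Thus no threshold is reached, and the singletons $J$ give the claim. ∎

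## IV. Limits of Observer-based Task Satisfaction

### A. An obstruction for every input

**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose $D(J)D(\mathcal I)<0$ for some $J$. For every choice of $\rho_i^{\max}$, $\Gamma_i$ and $\varrho_a$, and every $\tau\in(0,T]$, there is a nonempty open set of admissible initial states from which no continuous curve $x(\cdot)$ maintains (5) on $[0,\tau]$ under the observer (3).*

*Proof:* Put $K=\mathcal I\setminus J$. By (7), $\det W_{KK}<0$, so $W_{KK}^\top$ has a negative real eigenvalue. Extend a corresponding real eigenvector by zeros to a vector $\mu\in\mathbb R^{\mathcal I}$. Set $\lambda=W^\top\mu$ and $\nu=Z^\top\mu$. Then
$$\mu^\top y=\lambda^\top\xi+\sum_i\nu_i^\top z_i,\qquad \lambda_a\mu_a<0\ \text{ whenever }\mu_a\ne0.\tag{8}$$

Let $s_i(t)=\max\{\nu_i^\top\zeta:h_i(\zeta)\ge\ell_i(t)\}$. As a function of the level $\ell_i$, this maximum is finite and concave on $(-\infty,\max h_i)$. Hence $s_i$ is Lipschitz on $[0,T]$. Define
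$$\Phi=\sum_a|\lambda_a|\varrho_a(t)+\sum_is_i(t)-\mu^\top y.\tag{9}$$
By (8),
$$\Phi=\sum_a\big(|\lambda_a|\varrho_a-\lambda_a\xi_a\big)+\sum_i\big(s_i-\nu_i^\top z_i\big).\tag{10}$$
While (5) holds, every term of (10) is nonnegative and $\Phi>0$.

Expression (9) does not contain $x$. Differentiating it gives, almost everywhere,
$$\dot\Phi\le C+\sum_a\mu_a\kappa_a,$$
with $C$ independent of the curve. Suppose $\Phi\le\eta$ and $\mu_a\neq0$. By (10), $\xi_a$ is within $\eta/|\lambda_a|$ of the wall $\mathrm{sign}(\lambda_a)\varrho_a$. By (8) and (K1), $\mu_a\kappa_a\to-\infty$ uniformly as $\eta\downarrow0$. We can therefore fix $\eta\in(0,\tau)$ such that $\dot\Phi\le-1$ almost everywhere on $\{\Phi\le\eta\}$. If $\Phi(0)<\eta$, then $\Phi(t)\le\Phi(0)-t$ for as long as (5) holds. So (5) fails before time $\tau$.

The admissible states with $\Phi(0)<\eta$ form an open set, and it remains to see that it is nonempty. By Lemma 1, $z$ and $\xi$ can be chosen independently. Each $\xi_a$ can be placed arbitrarily close to either wall. The maximum $s_i(0)$ is attained on $\{h_i=\ell_i(0)\}$. By concavity, this set lies in the closure of $\{\ell_i(0)<h_i<\rho_i^{\max}\}$. Hence all terms of (10) can be made arbitrarily small. ∎

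**Remark 2.** Theorem 1 concerns the estimated robustness, on which the guarantee of [1] rests. The specification itself is feasible. If all task edges were measured, we would have $B=0$ and (D) would hold. Narrowing the observer funnels does not recover that case.

### B. A fixed initial state with exact estimates

The initial states in Theorem 1 depend on the funnels. We now fix the initial state first, and allow a wider class of observers.

**Definition 3.** For scalar agents, an observer $\dot y=F(t,x,y)$ is *non-undershooting* if:

1. $F$ is continuous, and locally Lipschitz in $(x,y)$, on an open set containing all points $(t,x,Ex)$, and it vanishes at these points;
2. whenever $y(0)=Ex(0)$ and $x_j\ge x_j(0)$ on $[0,t]$, all estimates of $x_j$ are at least $x_j(0)$ on $[0,t]$.

The PPSO is non-undershooting for any funnels. Indeed, along a solution we have $\kappa=P(t)\xi$, with $P$ diagonal, positive and continuous. The deviation $y-y(0)$ then solves a linear system with the Metzler matrix $-PM$ and the input $PME(x-x(0))$. Since $ME\ge0$, the second property follows block by block.

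Suppose that $\mathcal G_T$ has a cycle $1\to2\to\dots\to m\to1$ whose edge $(m,1)$ is estimated. Take scalar agents $\dot x_i=u_i+w_i$, with $h_i(\zeta)=1-\zeta^2$ and $\phi_i=G_{[T_0,T]}(|\zeta_i|\le1)$, where $0<T_0\le T$ and
$$\zeta_i=x_i-x_{i+1}\ \ (i<m),\qquad \zeta_m=x_m-2x_1,\qquad \zeta_i=x_i\ \ (i>m).\tag{11}$$
Let $x^0$ be the state at which every $\zeta_i$ equals $-2$, and let $y(0)=Ex^0$.

**Theorem 2.** *For this system and initial state, take any non-undershooting observer and any common nondecreasing bound $\ell_i=\ell$ with $\ell(0)<-3$ and $\ell(T)>0$. Let $u(t,x,y)$ be any feedback, possibly centralized, that is defined and continuous wherever (5a) holds and the observer is defined. Then, for some bounded continuous disturbance, the closed loop has a solution with no continuation to $[0,T]$ that satisfies both (5a) and $\phi$.*

*Proof:* Let $t_0$ be the first time with $\ell(t_0)=-3$. Put $b_i=m+1-i$ for $i\le m$, and $b_i=1$ otherwise. For small $\eta>0$, consider on $[0,t_0]$ the curve
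$$x(t)=x^0+\beta(t)b,\qquad \beta(t)=\max\{0,t-t_0+\eta\}^2.$$
The first property in Definition 3 and Grönwall's inequality give
$$\|y(t)-y(0)\|\le C\int_0^t\beta\le C\eta\beta(t),$$
with $C$ independent of small $\eta$. If task $i$ uses no estimate, then $z_i=-2+\beta$. Otherwise $z_i=-2+b_i\beta+O(\eta\beta)$. For small $\eta$ it follows that $-2+\beta/2\le z_i\le-1$. Since $\ell<-3$ before $t_0$ and $\beta(t_0)>0$, condition (5a) holds on all of $[0,t_0]$.

Define $w=\dot x-u(t,x,y)$ along this curve, and keep $w$ constant after $t_0$. This disturbance is bounded and continuous, and it makes the curve a closed-loop solution.

Consider a continuation satisfying (5a) on $[0,T]$. Then $z_i>-2$ on $[t_0,T]$. At $t_0$ we have $x_j>x_j^0$ for all $j\le m$. Suppose that $t_1$ is the first later time at which one of these inequalities fails. By the second property in Definition 3, all estimates of $x_j$, $j\le m$, are at least $x_j^0$ at $t_1$. Hence $z_m>-2$ gives $x_m>2x_1^0-2=x_m^0$. Likewise, $z_i>-2$ gives $x_i>x_{i+1}^0-2=x_i^0$ for $i<m$. This contradicts the choice of $t_1$.

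By (11), $x_1=-\sum_{i\le m}\zeta_i$. Thus $x_1(T)>x_1^0=2m$, whereas $\phi$ requires $x_1(T)\le m$. ∎

## V. Distributed Controller Design

Define the normalized and transformed errors as in [1]:
$$e_i=\frac{h_i(z_i)-\rho_i^{\max}}{\Gamma_i},\qquad \epsilon_i=\ln\Big(-\frac{1+e_i}{e_i}\Big).$$
Set
$$\alpha_i=-\frac{\epsilon_i}{\Gamma_ie_i(1+e_i)},\qquad p_i=-\alpha_i\nabla h_i(z_i).$$
In this notation, the controller of [1] is $u_i=g_i^\top(\Lambda^\top p)_i$. We add a filter state $v_i\in\mathbb R^{n_i}$, which compensates for the motion of the estimates up to a bounded error:
$$u_i=g_i^\top\big[(\Lambda^\top p)_i+(g_ig_i^\top)^{-1}v_i\big],\tag{12}$$
$$\dot v=-\Lambda^\top\kappa^0\big(r-r(0)\big),\qquad r=\Lambda v-B\dot y,\qquad v(0)=0.\tag{13}$$
Here $\kappa^0$ is the function in (3) with $\varrho_a\equiv1$, applied entrywise.

**Remark 3.** Agent $i$ computes $r_i$ from $v_i$, from its neighbors' filter states, and from the right sides of its own observer equations. No signal is differentiated. Multiplication by $\Lambda^\top$ needs only messages from direct neighbors, as in the controller of [1].

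**Theorem 3.** *Let Assumptions 1 and 2 and condition (D) hold. For every choice of funnels and every admissible initial state, all maximal solutions of (1), (3), (12) and (13) exist on $[0,T]$, satisfy (5), and have bounded inputs. In particular, $\phi$ holds when the funnels are selected as in Section II-D.*

*Proof:* The closed loop is continuous on the relatively open set where (5) holds and $\|r-r(0)\|_\infty<1$. This set contains the initial point. It suffices to show that any solution on an interval $[0,\tau)$, $\tau\le T$, stays in a compact subset of it.

On this set, $z$, $\xi$ and $r$ are bounded. By Lemma 1, so are $x$ and $y$. Thus $f+w$ is bounded, and $gg^\top$ is bounded and uniformly positive definite, where $g=\mathrm{diag}(g_i)$. Also, $\Lambda$ is invertible because $D(\emptyset)\ne0$. We treat the three families of constraints in turn.

**Step A (task funnels):** From (4) and (12),
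$$\dot z=\Lambda gg^\top\Lambda^\top p+r+\Lambda(f+w).\tag{14}$$
By concavity, $\nabla h_i$ does not vanish on the compact set $\{\min_t\ell_i(t)\le h_i\le\rho_i^{\max}\}$. Hence $|\alpha_i|\le C\|p_i\|$. For $V=\frac12\sum_i\epsilon_i^2$ we obtain
$$\dot V=-p^\top\dot z-\sum_i\alpha_i\dot\Gamma_ie_i\le-c\|p\|^2+C\|p\|\le\frac{C^2}{4c}.$$
So $V$ is bounded on $[0,\tau)$, and each $e_i$ stays in a compact subset of $(-1,0)$. It follows that $p$ is bounded, and by (14) so is $\dot z$. No bound on $\dot y$ has been used.

**Step B (observer funnels):** By Lemma 1, $W$ is a P-matrix, and hence so is $W^{-1}$. Differentiating (6) gives
$$\dot\xi=-W^{-1}\kappa(t,\xi)-W^{-1}Z\dot z.$$
The last term is bounded by Step A. By Lemma 2, $\xi$ stays uniformly away from its walls. By (K2), $\dot y$, $\dot\xi$ and $\ddot y$ are bounded.

**Step C (filter):** From (13),
$$\frac{d}{dt}\big(r-r(0)\big)=-\Lambda\Lambda^\top\kappa^0\big(r-r(0)\big)-B\ddot y.$$
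The last term is bounded by Step B. Lemma 2 with $R=\Lambda\Lambda^\top$ gives $\sup_t\|r-r(0)\|_\infty<1$. Finally, $v=\Lambda^{-1}(r+B\dot y)$ is bounded.

The solution therefore stays in a compact subset of the domain, and the input (12) is bounded. ∎

Theorems 1 and 3 leave out only coefficients for which some $D(J)$ vanishes. The next result shows that viability is never robust at these coefficients.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and fix the graphs, $k$, the $h_i$ and the funnels. The funnels are viable for all coefficients $A_{ij}$, $(i,j)\in\mathcal G_T$, in some neighborhood of the given ones if and only if (D) holds. Outside a Lebesgue null set of coefficients, viability is equivalent to (D).*

*Proof:* Condition (D) is open, so sufficiency follows from Theorem 3. Each $D(J)$ is a polynomial in the coefficients and equals $1$ at $A=0$, so its zero set is null. It is affine in each scalar coefficient separately, and hence harmonic. By the maximum principle, it takes both signs in every neighborhood of any zero. Thus, if (D) fails, there are arbitrarily close coefficients with $D(J)D(\mathcal I)<0$ for some $J$, and Theorem 1 applies to them. ∎

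**Corollary 2.** *Let Assumption 1 hold, and consider tasks satisfying Assumption 2.*

1. *If no estimated edge lies on a directed cycle of $\mathcal G_T$, then (12)–(13) maintains the funnels for all such tasks.*
2. *If some estimated edge lies on a directed cycle, there is a nonempty open set of coefficients for which no choice of $k$ and of the funnels is viable.*
3. *On any task graph, (12)–(13) maintains the funnels if the entrywise absolute value $|A|$ has spectral radius less than $1$.*

*Proof:* 1) Order the agents by the strongly connected components of $\mathcal G_T$. The matrix defining $D(J)$ is then block triangular, and its diagonal blocks contain no estimated coefficient. Hence $D(J)=D(\mathcal I)\ne0$.

2) Couple the first coordinates of the agents along the cycle as in (11), and set all other coefficients to zero. Then $D(\mathcal I)=-1$ and $D(\emptyset)=1$. These two determinants do not depend on $k$, and their signs persist under small perturbations. Apply Theorem 1.

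3) Multiplying entries of $A$ by numbers in $[0,1]$ gives a matrix $A'$ with $|A'|\le|A|$. Its spectral radius is less than $1$, so $\det(I-A')>0$. ∎

**Remark 4.** Part 1 includes every acyclic task graph, with no condition on clusters. This also covers a case missed by the proof in [1], whose Remark 7 infers that the cluster-induced graph is acyclic. On the communication path $1-2-4-3$, the acyclic task edges $(1,2),(3,4),(1,4),(3,2)$ produce the clusters $\{1,2\}$ and $\{3,4\}$, each of which depends on the other.

**Remark 5.** Checking (D) is co-NP-hard in general. In the network of Example 1, take vector states with $A_{12}=I-R$ and $A_{21}=I$, where $R$ is nonsingular. The loop determinants are then exactly the principal minors of $R$, including the empty one. Recognizing P-matrices is co-NP-complete [14].

## VI. Case Study

### A. The observer radius can decide viability

Consider five scalar agents with the links $\{1,4\}$, $\{2,4\}$, $\{3,4\}$, $\{2,5\}$ and $\{3,5\}$. Let the arguments of $h_1,\dots,h_5$ be
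$$x_1-x_4,\qquad x_2-x_1,\qquad x_3-x_1,\qquad x_4-\tfrac43x_2+x_3,\qquad x_5.$$
The estimated edges are $(2,1)$ and $(3,1)$. If $\theta_2$ and $\theta_3$ denote their probabilities, then
$$D=1-\tfrac43\theta_2+\theta_3.$$

The value $k=2$ makes all required estimates available. In this case $M_1=I$, so $(\theta_2,\theta_3)$ ranges over $\{0,1\}^2$. The pair $(1,0)$ gives $D=-1/3$, while $D(\mathcal I)=2/3$. By Theorem 1, no funnels are viable.

For $k=3$, agent 5 also estimates $x_1$ and couples the other two estimates. The possible values are:

| $(\theta_2,\theta_3)$ | $(0,0)$ | $(\frac12,0)$ | $(\frac23,0)$ | $(0,\frac12)$ | $(0,\frac23)$ | $(\frac12,\frac12)$ | $(1,1)$ |
|---|---|---|---|---|---|---|---|
| $D$ | $1$ | $\frac13$ | $\frac19$ | $\frac32$ | $\frac53$ | $\frac56$ | $\frac23$ |

All are positive, so Theorem 3 applies to every choice of funnels. Viability is restored by an estimate that no task uses.

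### B. Input bounds on an acyclic task graph

Let $N\ge3$ scalar agents $\dot x_i=u_i$ communicate over the path $1-2-\dots-N$, with $k=2$. Take $h_i(\zeta)=1-\zeta^2$ with argument
$$x_i-\tfrac32x_{i-1}+\tfrac9{16}x_{i-2},$$
omitting terms whose index is below $1$. Choose the funnels so that (5a) reads
$$\tfrac14<|z_i|<\gamma(t),\qquad\gamma(t)=T+\tfrac12-t.$$
The task graph is acyclic, so (D) holds. All agents belong to one cluster and the edges $(i,i-2)$ are estimated, so Assumption 6 of [1] fails.

**Proposition 2.** *In this example, if true states replace the estimates, inputs with $\|u\|_\infty\le16$ maintain (5a) from every admissible initial state. With the PPSO and any observer funnels, a bound $\|u\|_\infty\le U$ suffices from every admissible initial state with exact estimates only if*
$$U\ge2\big((3/2)^N-1\big).$$

*Proof:* Let $S$ be the lower shift matrix. Then $I-A=(I-\frac34S)^2$, so $\|(I-A)^{-1}\|_\infty\le16$. With true states, keep each $|z_i|$ at a fixed fraction of the way from $1/4$ to $\gamma(t)$. Then $\|\dot z\|_\infty\le1$, and $u=(I-A)^{-1}\dot z$ satisfies the first claim.

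With the observer, start from $\xi=0$ and $z=(\gamma(0)-\eta)\mathbf 1$, for small $\eta>0$. Here $M=I$, and $\kappa_a$ has the sign of $\xi_a$, so $|\xi_a(t)|\le Ut$. Since $\kappa_a$ vanishes at $\xi_a=0$ and is Lipschitz nearby, $\|y(t)-y(0)\|\le Ct^2$ on an initial interval. Neither $C$ nor this interval depends on $\eta$. By (4) and (5a),
$$\Lambda\big(x(t)-x(0)\big)=z(t)-z(0)+B\big(y(t)-y(0)\big)\le(\eta-t+Ct^2)\mathbf 1.$$
The inverse of $\Lambda=I-\frac32S$ is nonnegative, and its last row sums to $2((3/2)^N-1)$. Therefore
$$-Ut\le x_N(t)-x_N(0)\le2\big((3/2)^N-1\big)(\eta-t+Ct^2).$$
Let $\eta\downarrow0$, divide by $t$, and let $t\downarrow0$. ∎

## VII. Conclusions

For fully actuated agents with concave tracking tasks and a bounded joint feasible set, the signs of the loop determinants decide, outside a null set of coefficients, whether STL funnels can be maintained through a $k$-hop PPSO from all admissible initial states. When the signs agree, the controller of [1] needs only one additional local filter. When they disagree, neither centralization nor a more accurate PPSO helps. We have not decided viability when some determinant vanishes and the others agree in sign. Finding an instance-wise criterion for general conjunctions of concave predicates also remains open.
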